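\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ot}{\widetilde{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\poly}{poly}

\title{Profile Maximum Likelihood in Time Nearly Linear in the Profile,\\ and for Several Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given the profile of $n$ samples, with $k$ distinct frequencies, we compute an $\exp(-O(\min(k,n^{1/3})\log n))$-approximate profile maximum likelihood (PML) distribution deterministically in $k\log^{O(1)}n$ arithmetic operations. This is nearly linear in the size of the profile and is always $\ot(\sqrt n)$. The algorithm of Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} has worst-case time $\ot(n^{1+\omega/2})$, and its $n^{1/3}$ guarantee is relative to a grid of probabilities.

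We also extend their theorem to joint properties of any fixed number $d$ of distributions. A randomized $\ot(n)$-time algorithm computes an $\exp(-O(n^{d/(d+2)}))$-approximate PML, where the previous factor was $\exp(-\ot(n^{2d/(2d+1)}))$. The resulting plug-in estimator multiplies the failure probability of any profile-based estimator by only $\exp(\ot(n^{d/(d+2)}))$.
\end{abstract}

\section{Introduction}

A property of a discrete distribution is \emph{symmetric} if it ignores the labels of the domain elements. Entropy and distance to uniformity are examples. To estimate such a property from $n$ independent samples it is enough to know their \emph{profile}, the multiset of observed frequencies. A profile maximum likelihood (PML) distribution \cite{OSS04} makes this profile as likely as possible. Acharya, Das, Orlitsky and Suresh \cite{ADOS17} proved that plugging it into several standard properties is sample optimal at accuracy $\epsilon\gg n^{-1/4}$. Han and Shiragur \cite{HS21} extended the range to $\epsilon\gg n^{-1/3}$, and Han \cite{Han21} showed that universal optimality ends there.

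On the computational side, say that a distribution has \emph{loss} $\Delta$ if its profile likelihood is at least $e^{-\Delta}$ times the optimum. Polynomial-time algorithms were found with loss $\ot(n^{2/3})$ \cite{CSS19}, then $O(\sqrt n\log n)$ \cite{ACSS21}, and then $O(k\log n)$ \cite{ACSS20}, where $k$ is the number of distinct frequencies. Charikar, Jiang, Shiragur and Sidford \cite{CJSS22} obtained loss $\ot(n^{1/3})$ against distributions whose probabilities lie on a fixed grid. They showed that this suffices for the whole range $\epsilon\gg n^{-1/3}$.

Their theorem leaves two gaps. The first is running time. A profile is a list of $k\le\sqrt{2n}$ pairs of integers. Their time bound is at least $n$ for every profile and exceeds $n^2$ in the worst case, and they name the cost of solving the convex relaxation as a limitation of all provable PML algorithms. The second gap concerns properties of several distributions, such as distances and divergences. Their rounding uses the linear order of frequencies and of probabilities, which has no analogue for vectors. For $d\ge 2$ distributions, the best loss we know of in the literature is $\ot(n^{2d/(2d+1)})$ \cite{CSS19}. This suggests the following question.
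\begin{center}
\emph{Can high accuracy PML be computed about as fast as its input can be read,\\ and for any fixed number of distributions?}
\end{center}

We show that it can. For one distribution we obtain loss $\ot(\min(k,n^{1/3}))$ against the unrestricted optimum, in time nearly linear in the size of the profile. For $d$ distributions we obtain loss $O(n^{d/(d+2)})$, in time nearly linear in the size of the sample.

We use maximum likelihood for Poisson mixtures as the relaxation. Its optimality condition bounds the relaxation gap in every dimension, and sampling from the posterior rounds it without further loss. For $d=1$ we solve it with no grid. The variables are local moments of the mixing measure, so the constraints form a path, and an interior point method handles such programs in nearly linear time. For general $d$ we coarsen both frequencies and probabilities with second-order error and run an EM iteration with fast matrix products.

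\paragraph{Organization:} Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:results} states the results and compares them with earlier work. Section~\ref{sec:convex} introduces the relaxation, Section~\ref{sec:alg} gives the algorithm and a guarantee for each step, and Section~\ref{sec:main} combines these guarantees. The appendices contain all remaining proofs.

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{General notation:} The number $d\ge1$ of distributions is fixed, and implied constants may depend on it. Logarithms are natural, $\ot(\cdot)$ hides powers of $\log n$, and $a\gg b$ means $a\ge bn^{c}$ for some constant $c>0$. The domain $\cX$ is countably infinite, or finite of known size at least $2$.

\paragraph{Profile maximum likelihood:} Let $\bp=(p^{(1)},\dots,p^{(d)})$ be a tuple of distributions on $\cX$. We draw $n_l\ge1$ independent samples from $p^{(l)}$ and put $n=\sum_l n_l\ge2$. The \emph{frequency} of an element is the vector in $\Z_{\ge0}^d$ of its counts in the $d$ samples. The \emph{profile} $\phi$ lists the distinct nonzero frequencies $m_1,\dots,m_k$ with their multiplicities $\phi_1,\dots,\phi_k$. Let $S=\sum_j\phi_j\le n$. We write $\bbP(\bp,\phi)$ for the probability of $\phi$ and $\OPT=\sup_\bp\bbP(\bp,\phi)$. A property $f(\bp)$ is symmetric if it is unchanged when all $d$ distributions are relabeled in the same way.

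\paragraph{Cells:} The \emph{cell} of a frequency $y$ is $c=(\lfloor\sqrt{y_l}\rfloor)_{l\in[d]}$. For $c\ne0$ let $N_c$ be the number of elements whose frequency lies in cell $c$. Define
\[
D=D(\phi)=|\{c\neq 0:N_c>0\}|,\qquad H=H(\phi)=\sum_{c\ne0}\log(1+N_c).
\]
Then
\begin{equation}\label{eq:H}
D\le k,\qquad D\log2\le H\le D\log(n+1),\qquad \log(1+S)\le H=O(n^{d/(d+2)}).
\end{equation}
Only the last bound needs an argument. Put $T=n^{1/(d+2)}$ and apply $\log(1+x)\le\beta x+\max(0,\log(1/\beta))$ with $x=N_c$ and $\beta=\|c\|_2^2/T^2$. Since $\sum_c\|c\|_2^2N_c\le n$, we get $H\le n/T^2+2\sum_{0<\|c\|_2<T}\log(T/\|c\|_2)=O(T^d)$.

\paragraph{Model of computation:} Time counts operations on real numbers: arithmetic, comparison, square root, $\exp$, $\log$, and the floor of a number of size $n^{O(1)}$. Randomized algorithms draw binomial variates, each in constant expected time \cite[Ch.~X]{Dev86}, and their running times are expected times. The output is a list of probability vectors with multiplicities.

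\section{Results}\label{sec:results}

Our first theorem concerns one distribution.

\begin{theorem}[Approximate PML in time nearly linear in the profile]\label{thm:one}
Let $d=1$. Given a profile $\phi$ with $k$ distinct frequencies:
\begin{enumerate}
\item[(a)] A deterministic algorithm with running time $\ot(k)$ returns $\widehat\bp$ such that
\[
\bbP(\widehat\bp,\phi)\ge e^{-O(D\log n)}\,\OPT\ge e^{-O(\min(k,n^{1/3})\log n)}\,\OPT.
\]
\item[(b)] A randomized algorithm with running time $\ot(k)$ returns $\widehat\bp$ such that
\[
\E\big[\OPT/\bbP(\widehat\bp,\phi)\big]\le e^{O(H)}\le e^{O(\min(k\log n,\;n^{1/3}))}.
\]
\end{enumerate}
\end{theorem}

By Markov's inequality, the loss in (b) is at most $O(H)+u$ with probability at least $1-e^{-u}$. The next theorem can be read in the same way.

\begin{theorem}[Approximate PML for $d$ distributions]\label{thm:many}
Let $d\ge1$ and $\theta\in[n^{-1/2},1]$. Given $\phi$, a randomized algorithm with running time $\ot(k+\theta^{-(d+2)})$ returns $\widehat\bp$ such that
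\[
\E\big[\OPT/\bbP(\widehat\bp,\phi)\big]\le e^{O(H+\theta^2n)}.
\]
In particular, $\theta=n^{-1/(d+2)}$ gives loss $O(n^{d/(d+2)})$ in time $\ot(n)$, and $\theta=n^{-1/2}$ gives loss $O(H)=O(k\log n)$ in polynomial time.
\end{theorem}

The randomized outputs also satisfy a competitive bound.

\begin{theorem}[Competitiveness]\label{thm:stat}
Let $f$ be a symmetric property. Suppose an estimator $\widehat f(\phi)$ satisfies $\Pr(|\widehat f(\phi)-f(\bp)|\ge\epsilon)\le\delta$ for every $\bp$. Let $\widehat\bp$ be the output of Theorem~\ref{thm:one}(b), or of Theorem~\ref{thm:many} with $\theta=n^{-1/(d+2)}$. Then for every $\bp$,
\[
\Pr\big(|f(\widehat\bp)-f(\bp)|\ge2\epsilon\big)\le\delta\exp\big(O(n^{d/(d+2)}\log^{d+1}n)\big).
\]
For the output of Theorem~\ref{thm:one}(b) and any $D_0\ge1$, this probability is also at most $\Pr(D(\phi)>D_0)+\delta\exp(O(D_0\log^2n))$.
\end{theorem}

For $d=1$, the corresponding bound in \cite[Theorem 2.2]{CJSS22} and \cite{HS21} is $\delta^{1-c}\exp(O(n^{1/3+c}))$ for a constant $c>0$.

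\paragraph{Applications:} Substituting a sub-Gaussian failure probability into Theorem~\ref{thm:stat} gives the following.

\begin{cor}[Fast unified estimator]\label{cor:est}
Fix $a>0$, let $n$ be large, and let $\epsilon\ge n^{-1/(d+2)+a}$. If $f$ satisfies the hypothesis of Theorem~\ref{thm:stat} with $\delta=\exp(-\epsilon^2n^{1-a})$, then $|f(\widehat\bp)-f(\bp)|<2\epsilon$ with probability at least $1-\sqrt\delta$. The tuple $\widehat\bp$ does not depend on $f$. It is computed from the profile in time $\ot(k)$ for $d=1$, and in time $\ot(n)$ for every $d$.
\end{cor}

For $d=1$, sample optimal estimators with such tails are known for entropy and distance to uniformity, among other properties \cite[Lemma 2.5]{CJSS22}. For $d=2$ the corollary reaches $\epsilon\gg n^{-1/4}$, whereas the loss of \cite{CSS19} is below $\epsilon^2n$ only down to $\epsilon\approx n^{-1/10}$.

\paragraph{Tightness:} The time in Theorem~\ref{thm:one} is within logarithmic factors of the time needed to read the profile. The time $\ot(n)$ in Theorem~\ref{thm:many} is within logarithmic factors of the time needed to read the sample. For $d=1$, the threshold $n^{-1/3}$ matches the barrier of \cite{Han21}. We prove no lower bound on the exponent $d/(d+2)$ for $d\ge2$.

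\paragraph{Comparison with earlier algorithms:} In the table, $\omega$ is the matrix multiplication exponent, and the $d$ samples have equal sizes.
\begin{center}
\begin{tabular}{llll}
\toprule
&Reference&Loss&Time, given the profile\\
\midrule
$d=1$&\cite{CSS19}&$O(n^{2/3}\log^3n)$&$\ot(n)$\\
&\cite{ACSS21}&$O(\sqrt n\log n)$&$\ot(n^{3/2})$\\
&\cite{ACSS20}&$O(k\log n)$&$\poly(n)$\\
&\cite{CJSS22}&$\ot(\min(k,n^{1/3}))$, against a grid&$\ot(n^{1+\omega/2})$\\
&Theorem~\ref{thm:one}(a)&$O(\min(k,n^{1/3})\log n)$&$\ot(k)\le\ot(\sqrt n)$\\
&Theorem~\ref{thm:one}(b)&$O(\min(k\log n,n^{1/3}))$&$\ot(k)$\\
\midrule
$d\ge2$&\cite{CSS19}&$\ot(n^{2d/(2d+1)})$&$\ot(n^{3d/(2d+1)})$\\
&Theorem~\ref{thm:many}&$O(n^{d/(d+2)})$&$\ot(n)$\\
\bottomrule
\end{tabular}
\end{center}
We keep the outline of \cite{ACSS20,CJSS22}: solve a convex relaxation, make the solution sparse, and round it. Each step is carried out differently.

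\paragraph{Other related work:} Our relaxation is the nonparametric maximum likelihood problem of Kiefer and Wolfowitz \cite{KW56}. Its optimality condition is classical \cite{Lin83}, and it is applied to distribution estimation in \cite{HNSW25}. Permutation mixtures are compared with i.i.d.\ mixtures in \cite{HN24,LH25}. We bound permanents by Radhakrishnan's random-order entropy argument \cite{Rad97}, in the weighted form of Anari and Rezaei \cite{AR19}. See \cite{RO26} for recent bounds of this kind.

Local moments were used for property estimation in \cite{HJW18}. Moment matrices followed by Gauss quadrature were used for mixtures in \cite{WY20}. Recent work on computing mixture maximum likelihood includes \cite{PS25} and the data compression method of \cite{Zha26}. Our EM analysis adapts the telescoping argument of \cite{Ari72,CT84}, and our matrix products follow the fast Gauss transform \cite{GS91}. Interior point methods are discussed in Section~\ref{sec:path}.

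\paragraph{Limitations:} We count operations on real numbers and do not analyze bit complexity. The powers of $\log n$ are large, and we make no claim about practical speed. For $d\ge2$ we do not obtain time $\ot(k)$.

\section{A mixture relaxation of PML}\label{sec:convex}

\paragraph{Notation:} For $y,\lambda\in\R_{\ge0}^d$ let
\[
\KL(y\|\lambda)=\sum_l\Big(y_l\log\frac{y_l}{\lambda_l}-y_l+\lambda_l\Big),\qquad
\kappa_y(\lambda)=e^{-\KL(y\|\lambda)}\in[0,1],
\]
where a coordinate with $y_l=0$ contributes $\lambda_l$. Thus $\kappa_y$ is the Poisson likelihood scaled so that $\kappa_y(y)=1$. The inequality $\log x\le x-1$ gives, with $0/0=0$,
\begin{equation}\label{eq:KL}
\sum_l(\sqrt{y_l}-\sqrt{\lambda_l})^2\le\KL(y\|\lambda)\le\sum_l(y_l-\lambda_l)^2/\lambda_l.
\end{equation}
The \emph{center} of cell $c$ is $z_c=(c_l^2+c_l)_l$. By \eqref{eq:KL}, every frequency $y$ in cell $c$ has $\kappa_y(z_c)\ge e^{-d}$.

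Put $N=\min(|\cX|,2S^2)$, so that $\max(2,S)\le N\le2n^2$. Let $y_1,\dots,y_N$ be the $S$ observed frequencies followed by $\phi_0=N-S$ zero vectors. This list is never stored explicitly. For $\bl=(\lambda_1,\dots,\lambda_N)\in(\R_{\ge0}^d)^N$ define
\[
Z(\bl)=\per\big(\kappa_{y_i}(\lambda_x)\big)_{x,i\in[N]},\qquad Z^*=\sup_{\bl} Z(\bl).
\]
Let $\bp_{\bl}$ be the tuple of distributions on $N$ fixed elements of $\cX$ obtained by normalizing each of the $d$ coordinates of $\bl$.

\begin{lemma}\label{lem:per}
If $Z(\bl)>0$, then $\bp_{\bl}$ is defined and $\bbP(\bp_{\bl},\phi)/\OPT\ge Z(\bl)/(2Z^*)$.
\end{lemma}

For a finite measure $\mu$ on $\R_{\ge0}^d$ with total mass $|\mu|$, write $\kappa_y(\mu)=\int\kappa_y\,d\mu$. The relaxation maximizes the concave function
\[
\Psi(\mu)=\sum_{i=1}^N\log\kappa_{y_i}(\mu)-N(|\mu|-1).
\]
Neither normalizing $\mu$ nor projecting it onto $[0,n]^d$ decreases $\Psi$. By compactness, the maximum $\Psi^*$ is attained by a probability measure $\mu^*$ on $[0,n]^d$. Differentiating in the direction of a point mass at $\lambda$ gives
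\begin{equation}\label{eq:kkt}
\sum_{i=1}^N\frac{\kappa_{y_i}(\lambda)}{N\kappa_{y_i}(\mu^*)}\le1\qquad\text{for all }\lambda\in\R^d_{\ge0}.
\end{equation}
In particular $\kappa_{y_i}(\mu^*)\ge1/N$. Condition \eqref{eq:kkt} also controls the relaxation gap.

\begin{lemma}\label{lem:gap}
$Z^*\le N!\,\exp(\Psi^*+O(H))$.
\end{lemma}

The relaxation can be solved quickly because the kernel is local and smooth. Fix
\[
\zeta=n^{-4},\qquad W=\lceil2\sqrt{\log n}\,\rceil,\qquad I_b=[W^2b^2,W^2(b+1)^2)\quad(b\in\Z_{\ge0}),
\]
and note that $\zeta N^2\le4$. A \emph{box} is a product of $d$ of these intervals. Its \emph{local coordinates} map its closure affinely onto $[-1,1]^d$. Two boxes, or points in them, are \emph{near} if their indices differ by at most $1$ in every coordinate. Each cell lies inside one box.

\begin{lemma}\label{lem:poly}
There is an $r=O(\log n)$ with the following property. Let each coordinate of $y\in[0,n]^d$ be an integer or at least $9W^2$. Then $\kappa_y\le\zeta$ on every box that is not near $y$. On a box $b$ near $y$, the function $\kappa_y$ is within $\zeta$ of a polynomial $P_{y,b}$ of degree less than $2r$ in each local coordinate. Its coefficients have size $n^{O(1)}$ and are computable in time $\ot(1)$.
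\end{lemma}

\section{The approximation algorithm}\label{sec:alg}

\begin{algorithm}[H]
\caption{MixturePML$(\phi)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\mu=\mathrm{solve}(\phi)$, an approximate maximizer of $\Psi$.
\State $\mu'=\mathrm{compress}(\mu)$.
\State $\bl=\mathrm{sample}(\mu')$. In the deterministic version for $d=1$, $\bl=\mathrm{slice}(\mu')$.
\State Return $\bp_{\bl}$.
\end{algorithmic}
\end{algorithm}

Most of the work is in Line 1, for which we have two deterministic implementations. Each returns a probability measure as a finite list of atoms.

\begin{lemma}\label{lem:solve1}
For $d=1$, one can find $\mu$ with $\Psi(\mu)\ge\Psi^*-O(1)$ in time $\ot(k)$.
\end{lemma}

\begin{lemma}\label{lem:solved}
For any $d$ and $\theta\in[n^{-1/2},1]$, one can find $\mu$ with $\Psi(\mu)\ge\Psi^*-O(\theta^2n)$ in time $\ot(k+\theta^{-(d+2)})$.
\end{lemma}

Line 2 leaves few atoms near each frequency. Let $\kappa_y^\circ(\mu')$ be the contribution to $\kappa_y(\mu')$ of the atoms near $y$, and put
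\[
L=N!\prod_{i=1}^N\kappa^\circ_{y_i}(\mu').
\]

\begin{lemma}\label{lem:compress}
Given a probability measure $\mu$ with $M$ atoms, the deterministic procedure $\mathrm{compress}$ takes time $\ot(M+k)$. It returns a probability measure $\mu'$ with $\ot(1)$ atoms per box and $L\ge N!\exp(\Psi(\mu)-O(1))$. Over all inputs with $D(\phi)\le D_0$, the pair $(N,\mu')$ takes at most $\exp(O(D_0\log^{d+1}n))$ values.
\end{lemma}

For an atom $a$ of $\mu'$ define
\begin{equation}\label{eq:X}
X_{ai}=\mu'(a)\kappa_{y_i}(a)/\kappa_{y_i}^\circ(\mu')\ \text{ if $a$ is near $y_i$},\qquad X_{ai}=0\ \text{ otherwise}.
\end{equation}
The procedure $\mathrm{sample}$ sets $\lambda_i=a$ with probability $X_{ai}$, independently for each $i$.

\begin{lemma}\label{lem:sample}
The procedure $\mathrm{sample}$ takes time $\ot(k)$, and its output has $Z(\bl)>0$. For every function $G\ge0$ that is symmetric in $\lambda_1,\dots,\lambda_N$,
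\[
\E\,G(\bl)\le L^{-1}\,\E_{\bl\sim(\mu')^N}[G(\bl)Z(\bl)].
\]
In particular, $\E[1/Z(\bl)]\le1/L$.
\end{lemma}

\begin{lemma}\label{lem:slice}
For $d=1$, the deterministic procedure $\mathrm{slice}$ takes time $\ot(k)$ and returns $\bl$ with $Z(\bl)\ge e^{-O(D\log n)}L$.
\end{lemma}

\subsection{The path solver and comparison to \cite{DLY21}}\label{sec:path}

For Lemma~\ref{lem:solve1} we describe $\mu$ by $2r$ moments on each interval near an observed frequency. Every term of $\Psi$ then involves at most three consecutive intervals. The multiplicities can be as large as $n$, so we need inverse polynomial relative accuracy. We use the following solver.

\begin{lemma}\label{lem:path}
Let $\mathcal K=\{x:A_ix\in K_i\text{ for all }i\in[M]\}$, where $M\ge2$. Assume the following.
\begin{itemize}
\item Each $K_i$ is an open convex set of dimension at most $\tau$ that contains no line. It has a $\nu$-self-concordant barrier $F_i$, $\nu\ge1$, whose gradient and Hessian cost $\poly(\tau)$ time.
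\item The linear map $A_i$ depends only on a given set $V_i$ of at most $\tau$ variables. For each variable, the indices $i$ of the sets containing it are consecutive.
\item We are given $x^0\in\mathcal K$, a vector $c$, and a number $R\ge2$ that bounds $\|c\|_2$, the diameter of $\mathcal K$, and $\|\sum_iA_i^\top\nabla F_i(A_ix^0)\|_2$.
\end{itemize}
Then a deterministic algorithm finds $x\in\mathcal K$ with $c^\top x\le\inf_{x'\in\mathcal K}c^\top x'+1/R$ in time $M\poly(\tau,\nu,\log M)\log R$.
\end{lemma}

Nearly linear time for programs of small treewidth is due to Dong, Lee and Ye \cite{DLY21}, and Gu and Song \cite{GS22} extended it to semidefinite programs. The convex theorem of \cite{DLY21} is randomized and is stated for blocks of constant dimension, while ours have dimension $\Theta(\log n)$. We therefore give a self-contained deterministic proof for paths in Appendix~\ref{app:path}. It borrows the lazy updates and the dyadic refresh schedule of that line of work. The iterate is the exact minimizer of a sum of Taylor polynomials, and we repeatedly re-expand the least accurate one. The analysis of this greedy rule resembles the cup game of Dietz and Sleator \cite{DS87}.

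\section{Proof of the main results (Theorems~\ref{thm:one} and~\ref{thm:many})}\label{sec:main}

Run Algorithm~\ref{alg:main}, using Lemma~\ref{lem:solve1} for Theorem~\ref{thm:one} and Lemma~\ref{lem:solved} for Theorem~\ref{thm:many}. The number of atoms of $\mu$ is at most the time spent computing it. The running times therefore follow from Lemmas~\ref{lem:compress}--\ref{lem:slice}.

Lemmas~\ref{lem:gap} and~\ref{lem:compress} give $Z^*\le L\exp(\Psi^*-\Psi(\mu)+O(H))$, where constants are absorbed because $H\ge\log2$. Combining this with Lemma~\ref{lem:per}, every $\bl$ with $Z(\bl)>0$ satisfies
\begin{equation}\label{eq:main}
\frac{\OPT}{\bbP(\bp_{\bl},\phi)}\le e^{\Delta}\frac{L}{Z(\bl)}.
\end{equation}
Here $\Delta=O(H)$ for the first solver and $\Delta=O(H+\theta^2n)$ for the second.

If $\bl=\mathrm{sample}(\mu')$, the right side has expectation at most $e^\Delta$ by Lemma~\ref{lem:sample}. If $\bl=\mathrm{slice}(\mu')$, it is at most $e^{\Delta+O(D\log n)}$ by Lemma~\ref{lem:slice}. The bounds in terms of $k$ and $n$ follow from \eqref{eq:H}.\qed

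\appendix

\section{Proof of Theorem~\ref{thm:stat}}

Let $B(\bl,\phi)$ be the indicator that $Z(\bl)>0$ and $|\widehat f(\phi)-f(\bp_{\bl})|\ge\epsilon$. It is symmetric in $\bl$. If $|f(\widehat\bp)-f(\bp)|\ge2\epsilon$, then either $|\widehat f(\phi)-f(\bp)|\ge\epsilon$, which has probability at most $\delta$, or $B=1$.

Fix $\phi$, which determines $(N,\mu')$. Using $\bbP(\bp,\phi)\le\OPT$, then Lemma~\ref{lem:sample}, and then \eqref{eq:main},
\[
\bbP(\bp,\phi)\,\E[B\mid\phi]\le\frac{\OPT}{L}\,\E_{\bl\sim(\mu')^N}[BZ]\le e^{\Delta}\,\E_{\bl\sim(\mu')^N}\big[B(\bl,\phi)\,\bbP(\bp_{\bl},\phi)\big].
\]
Sum the last expectation over all profiles that produce a given pair $(N,\mu')$. The sum is at most $\delta$, by the hypothesis on $\widehat f$ applied to each $\bp_{\bl}$. Let $\Delta_0$ bound $\Delta$ over profiles with $D(\phi)\le D_0$. Counting pairs by Lemma~\ref{lem:compress} gives
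\[
\Pr(B=1,\ D(\phi)\le D_0)\le\delta\exp\big(\Delta_0+O(D_0\log^{d+1}n)\big).
\]
For Theorem~\ref{thm:one}(b) we have $\Delta_0=O(D_0\log n)$, which proves the second claim. For the first claim, \eqref{eq:H} lets us cover all profiles with $D_0,\Delta_0=O(n^{d/(d+2)})$.\qed

\section{Proofs for Section~\ref{sec:convex}}

\begin{proof}[Proof of Lemma~\ref{lem:per}]
Let $\OPT_N$ be the optimum over a domain of $N$ elements. If $N<|\cX|$, push any $\bp$ forward by a uniformly random map $\cX\to[N]$. A sample with profile $\phi$ keeps its profile when the map is injective on its $S$ elements. This has probability at least $1-S^2/(2N)\ge1/2$. Hence $\OPT_N\ge\OPT/2$.

Let $\Lambda=\sum_x\lambda_x\in\R^d$. Every term of the permanent is homogeneous of degree $n_l$ in the $l$th coordinates, apart from the factor $e^{-\|\Lambda\|_1}$. So $Z(\bl)=0$ if some $\Lambda_l=0$. Otherwise
\[
Z(\bl)=C_\phi\,\kappa_{(n_1,\dots,n_d)}(\Lambda)\,\bbP(\bp_{\bl},\phi),
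\]
where $C_\phi>0$ does not depend on $\bl$. The middle factor is at most $1$, and rescaling makes it equal to $1$. Thus $Z^*=C_\phi\OPT_N$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $\bl$ with $Z(\bl)>0$. Put $a_i=1/(N\kappa_{y_i}(\mu^*))$ and $A_{xi}=a_i\kappa_{y_i}(\lambda_x)\le a_i$. Then $Z(\bl)=N^Ne^{\Psi^*}\per A$, and every row of $A$ sums to at most $1$ by \eqref{eq:kkt}.

Draw a permutation $\sigma$ with probability $\prod_xA_{x\sigma(x)}/\per A$. Independently draw uniform times $t_x\in[0,1]$, and let $R_x=\sum_{x':t_{x'}\le t_x}A_{x\sigma(x')}$. For fixed times, consider the process that visits the rows in decreasing order of time and lets each choose an unused column with probability proportional to its entries. It produces $\sigma$ with probability $\prod_x(A_{x\sigma(x)}/R_x)$. These probabilities sum to at most $1$, so $\E[\per A/\prod_xR_x]\le1$. By Jensen's inequality, $\log\per A\le\sum_x\E\log R_x$.

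We have $\E[R_x\mid\sigma,t_x]\le a_{\sigma(x)}+t_x$. A second use of Jensen's inequality gives
\[
\log\per A\le\sum_i\int_0^1\log(a_i+t)\,dt=-N+\sum_ig(a_i),\qquad g(a)=(1+a)\log(1+a)-a\log a.
\]
Taking $\lambda=z_c$ in \eqref{eq:kkt} shows that the $a_i$ with $y_i$ in cell $c$ sum to at most $e^d$. As $g$ is increasing and concave, a nonempty cell contributes at most
\[
N_c\,g(e^d/N_c)=N_c\log(1+e^d/N_c)+e^d\log(1+N_c/e^d)=O(\log(1+N_c)).
\]
This includes the zero cell, with $N_0=\phi_0\le2S^2$, whose contribution is $O(H)$ by \eqref{eq:H}. Therefore $Z(\bl)\le N^Ne^{-N}e^{\Psi^*+O(H)}$. Finally, $N^Ne^{-N}\le N!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
If $\lambda$ is not near $y$, then $|\sqrt{y_l}-\sqrt{\lambda_l}|\ge W$ for some $l$. So $\kappa_y(\lambda)\le e^{-W^2}\le\zeta$ by \eqref{eq:KL}.

The kernel is a product of $d$ factors in $[0,1]$, so it suffices to approximate each factor within $\zeta/(2d)$. Let $y$ now be a scalar. On $I_b$ write $\lambda=a+hz$, with $a=W^2(b^2+b+\frac12)$ and $h=W^2(b+\frac12)$, so that $h^2\le W^2a$. The function
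\[
z\mapsto\kappa_y(a+hz)=\kappa_y(a)\,e^{-hz}(1+hz/a)^y
\]
is analytic on $|z|\le2$. This is clear for integer $y$. If $y\ge9W^2$, then $b\ge2$ and $2h<a$, so it holds in that case too. On this disc,
\[
|\lambda|\le\frac{a^2+|\lambda|^2}{2a}=\mathrm{Re}\,\lambda+\frac{h^2|z|^2}{2a},\qquad\text{so}\qquad
|\kappa_y(\lambda)|=\kappa_y(|\lambda|)e^{|\lambda|-\mathrm{Re}\,\lambda}\le e^{2W^2}.
\]
By Cauchy's estimate, the $s$th Taylor coefficient is at most $e^{2W^2}2^{-s}$ in absolute value. Truncating below degree $2r$ has error at most $e^{2W^2}2^{1-2r}\le\zeta/(2d)$ on $[-1,1]$, for a suitable $r=O(\log n)$. The coefficients are found by multiplying the exponential and binomial series.
\end{proof}

\section{Description and guarantees of $\mathrm{compress}$, $\mathrm{sample}$ and $\mathrm{slice}$}

\begin{proof}[Proof of Lemma~\ref{lem:compress}]
The procedure has four steps.
\begin{enumerate}
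\item Delete the atoms that are near no $y_i$. At most $3^d(D+1)$ boxes remain.
\item In each box, reduce to at most $(2r)^d$ atoms while preserving all moments of degree less than $2r$ in each coordinate. As in Carath\'eodory's theorem, any $(2r)^d+1$ atoms have linearly dependent moment vectors. Moving their weights along a dependence removes one atom, in time $\ot(1)$.
\item Round atom coordinates down, and weights up, to multiples of $\zeta$. Atoms stay in their boxes, since the endpoints and $1/\zeta$ are integers.
\item Add weight $C\zeta$ at the center of each cell containing some $y_i$, where $C$ is a large integer constant. Then normalize.
\end{enumerate}
For an integer $m\ge1$ we have $\kappa_m'=e(1-1/m)^{m-1}\kappa_{m-1}-\kappa_m$, and $\kappa_0'=-\kappa_0$. So each $\kappa_{y_i}$ is $e$-Lipschitz in every coordinate. Together with Lemma~\ref{lem:poly}, this shows that after step 3 the atoms near $y_i$ contribute at least $\kappa_{y_i}(\mu)-O(\zeta)$. Step 4 adds at least $Ce^{-d}\zeta$, which covers the deficit.

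There are $O(D\log^dn)$ atoms. The mass before normalizing is therefore at most $1+O(\zeta D\log^dn)=1+O(1/N)$, and normalizing reduces $L$ by at most a constant factor. Before normalizing, each atom has $n^{O(1)}$ possible positions and weights. Since $N\le2n^2$, the count of pairs follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Only the multiset of the $\lambda_i$ is needed. Each distinct frequency thus requires one multinomial variate with $\ot(1)$ categories. The identity permutation contributes a positive term to $Z(\bl)$. By \eqref{eq:X},
\[
\E\,G(\bl)\le\frac{N!}{L}\,\E_{\bl\sim(\mu')^N}\Big[G(\bl)\prod_i\kappa_{y_i}(\lambda_i)\Big].
\]
Both $G$ and $(\mu')^N$ are symmetric. We may therefore replace the product by its average over permutations, which is $Z(\bl)/N!$. For the last claim take $G=1/Z$ where $Z>0$, and $G=0$ elsewhere.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slice}]
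Let $R_a=\sum_iX_{ai}$, discard atoms with $R_a=0$, and put $\bar a=\sum_iX_{ai}y_i/R_a$. Lay segments of lengths $R_a$ along $[0,N]$ in increasing order of $\bar a$. Let $w_{xa}$ be the length of the overlap of segment $a$ with the slice $[x-1,x]$. The procedure outputs $\lambda_x=\sum_aw_{xa}\bar a$. Slices inside a single segment are handled together, so the time is $\ot(k)$.

The matrix $P_{xi}=\sum_aw_{xa}X_{ai}/R_a$ is doubly stochastic. The van der Waerden inequality of Egorychev and Falikman, combined with matrix scaling \cite{LSW00}, states that
\[
\per A\ge\frac{N!}{N^N}\exp\Big(\sum_{x,i}P_{xi}\log\frac{A_{xi}}{P_{xi}}\Big)
\]
for every nonnegative $A$ and doubly stochastic $P$. We apply it with $A_{xi}=\kappa_{y_i}(\lambda_x)$. Any nonnegative random variable $Y$ with finite support satisfies
\begin{equation}\label{eq:pyth}
\E\,\KL(Y\|\lambda)=\E\,\KL(Y\|\E Y)+\KL(\E Y\|\lambda).
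\end{equation}
Put $\mathcal E=\sum_{x,a}w_{xa}\KL(\bar a\|\lambda_x)$. Then
\begin{align*}
\sum_{x,i}P_{xi}\log\frac{A_{xi}}{P_{xi}}
&\ge\sum_{a,i}X_{ai}\log\frac{R_a\kappa_{y_i}(\bar a)}{X_{ai}}-\mathcal E\\
&\ge\sum_{a,i}X_{ai}\log\frac{N\mu'(a)\kappa_{y_i}(a)}{X_{ai}}-\mathcal E
=\log\frac{N^NL}{N!}-\mathcal E.
\end{align*}
The first inequality uses concavity of entropy and \eqref{eq:pyth}. The second uses $\sum_aR_a\log\frac{R_a}{N\mu'(a)}\ge0$ and \eqref{eq:pyth}. Hence $Z(\bl)\ge e^{-\mathcal E}L$.

To bound $\mathcal E$, let $u_x\le v_x$ be the extreme values of $\bar a$ in slice $x$. If $\lambda_x=0$ the slice contributes nothing. Otherwise, by \eqref{eq:KL}, it contributes at most
\[
\sum_aw_{xa}\frac{(\bar a-\lambda_x)^2}{\lambda_x}\le\frac{(v_x-\lambda_x)(\lambda_x-u_x)}{\lambda_x}\le(\sqrt{v_x}-\sqrt{u_x})^2.
\]
All frequencies near $a$ lie in three consecutive intervals, so $X_{ai}>0$ implies $|\sqrt{\bar a}-\sqrt{y_i}|\le3W$. If $w_{xa}>0$, the segments up to and including $a$ have total length greater than $x-1$. So $X$ links them to at least $x$ indices $i$, and the $x$th smallest frequency satisfies $\sqrt{y_{(x)}}\le\sqrt{\bar a}+3W$. Symmetrically, $\sqrt{y_{(x)}}\ge\sqrt{\bar a}-3W$.

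The intervals $[\sqrt{u_x},\sqrt{v_x}]$ therefore have length at most $6W$. They have disjoint interiors and lie in a set of measure at most $(D+1)(6W+1)$. It follows that $\mathcal E=O(DW^2)=O(D\log n)$.
\end{proof}

\section{Description and guarantees of the path solver}\label{app:path}

We prove Lemma~\ref{lem:path}. Notation in this appendix is local to it, and implied constants are absolute.

For a barrier $F$ on $K$ write $\|u\|_z^2=u^\top\nabla^2F(z)u$, and let $\|\cdot\|_z^*$ be the dual norm. We use these standard facts \cite[\S4.1--4.2]{Nes04}, in which $z\in K$ and $\rho=\|z'-z\|_z$.
\begin{itemize}
\item[(S1)] If $\rho<1$, then $z'\in K$ and $(1-\rho)\|u\|_z\le\|u\|_{z'}\le\|u\|_z/(1-\rho)$. By integration, $\|\nabla F(z')-\nabla F(z)-\nabla^2F(z)(z'-z)\|_z^*\le\rho^2/(1-\rho)$.
\item[(S2)] If $z'\in K$, then $\langle\nabla F(z')-\nabla F(z),z'-z\rangle\ge\rho^2/(1+\rho)$.
\item[(S3)] $\|\nabla F(z)\|_z^*\le\sqrt\nu$, and $\langle\nabla F(z),z'-z\rangle\le\nu$ for $z'\in K$.
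\end{itemize}

\subsection{The procedure $\mathrm{follow}$}

Fix a vector $\ell$. A \emph{state} consists of a number $t>0$ and an \emph{anchor} $\bar z_i\in K_i$ for each $i$. Let $Q_i$ be the second-order Taylor polynomial of $F_i$ at $\bar z_i$. The state determines
\[
x=\arg\min_{x'}\Big\{t\ell^\top x'+\sum_iQ_i(A_ix')\Big\},\qquad z_i=A_ix,\qquad g_i=\nabla Q_i(z_i),\qquad\rho_i=\|z_i-\bar z_i\|_{\bar z_i}.
\]
The quadratic is strictly convex, because boundedness of $\mathcal K$ makes $x\mapsto(A_ix)_i$ injective. We call $\rho_i$ the \emph{residual} of $i$. Optimality of $x$ means
\begin{equation}\label{eq:stat}
t\ell+\sum_iA_i^\top g_i=0.
\end{equation}
Put $J=\lceil\log_2(4M)\rceil+1$ and $\alpha=c_0/J^2$, where $c_0>0$ is any sufficiently small absolute constant. Put $\gamma=\alpha/(4J+4)$ and $h=\alpha^2/(M\sqrt\nu)$. If $\rho_i\le3\alpha$, then (S1) and (S3) give
\begin{equation}\label{eq:g}
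z_i\in K_i,\qquad\|g_i-\nabla F_i(z_i)\|_{z_i}^*=O(\alpha^2),\qquad\max(\|g_i\|^*_{z_i},\|g_i\|^*_{\bar z_i})\le2\sqrt\nu.
\end{equation}
The procedure uses estimates with $|\widetilde\rho_i-\rho_i|\le\gamma$. Appendix~\ref{app:ds} shows how to maintain them.

\begin{algorithm}[H]
\caption{$\mathrm{follow}(t_1)$}
\begin{algorithmic}[1]
\Loop
\State Let $i$ maximize $\widetilde\rho_i$.
\If{$\widetilde\rho_i>\alpha-\gamma$} \emph{reset} $i$, by setting $\bar z_i\gets z_i$.
\ElsIf{$t\ne t_1$} move $\log t$ toward $\log t_1$ by $\min(h,|\log(t_1/t)|)$.
\Else{} stop.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:follow}
Start with $t=t_0$ and all residuals at most $\alpha$. Then no residual ever exceeds $2\alpha$. The procedure stops after $O(M+|\log(t_1/t_0)|/h)$ steps, with $t=t_1$ and all residuals at most $\alpha$.
\end{lemma}

\begin{proof}
Number the states $0,1,2,\dots$. Let $T$ be the first state with a residual above $2\alpha$, with $T=\infty$ if there is none. We consider only states up to and including $T$.

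\emph{1. A single step.} After a step, the gradient of the new quadratic at the old $x$ has the form $\sum_iA_i^\top e_i$. For a reset of $i$, we have $e_i=\nabla F_i(z_i)-g_i$ and the other terms vanish. If $t$ is multiplied by $1+\delta$, then $e_i=-\delta g_i$ for all $i$, by \eqref{eq:stat}, and $|\delta|\le2h$. Let $u_i$ be the change in $z_i$, and take norms at the new anchors. Then $\sum_i\|u_i\|^2=-\sum_i\langle e_i,u_i\rangle$. By Cauchy--Schwarz and \eqref{eq:g}, $\sum_i\|u_i\|^2\le\sum_i(\|e_i\|^*)^2=O(\alpha^4)$. So all residuals up to state $T$ are at most $3\alpha$. Also, an index that has just been reset has residual at most $\alpha/4$.

\emph{2. Many steps.} Take two states that are $s\le4M$ steps apart, and mark the later one with primes. Let $u_i=z_i'-z_i$, and let $U$ be the set of indices not reset in between. We claim that
\begin{equation}\label{eq:energy}
\sum_{i\in U}\|u_i\|_{\bar z_i}^2=O(\alpha^4s).
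\end{equation}
Write $t'=(1+\delta)t$ and $\xi=2\sqrt\nu|\delta|$. Then $\xi\le4\alpha^2s/M\le16\alpha^2$. Applying \eqref{eq:stat} in both states gives
\[
\sum_i\langle g_i'-g_i-\delta g_i,u_i\rangle=0.
\]
For $i\in U$ put $r_i=\|u_i\|_{\bar z_i}$. The $i$th term is at least $r_i^2-\xi r_i\ge(r_i^2-\xi^2)/2$.

For $i\notin U$ put $r_i=\max(\|u_i\|_{z_i},\|u_i\|_{z_i'})$. By (S2) and \eqref{eq:g}, the term is at least $r_i^2/(1+r_i)-\beta r_i$, where $\beta=O(\alpha^2)\le1/2$. This is nonnegative if $r_i\ge1$. Otherwise it is at least $r_i^2/2-\beta r_i\ge-\beta^2/2$.

At most $s$ indices lie outside $U$. Hence $\sum_{i\in U}r_i^2\le M\xi^2+s\beta^2=O(\alpha^4s)$, as claimed.

\emph{3. Runs.} A \emph{run} is an index $i$ together with a time interval during which $i$ is not reset. Its \emph{displacement} is the norm, at $\bar z_i$, of the change in $z_i$ between the endpoints. It bounds the change in $\rho_i$. Consider a family of runs inside a window of $s\le4M$ steps, where runs with the same index share no step. Then
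\begin{equation}\label{eq:runs}
\sum(\text{displacement})^2=O(J^2\alpha^4s).
\end{equation}
This is the Rademacher--Menshov argument. Split each run into at most $2J$ dyadic intervals and apply Cauchy--Schwarz. Each pair of an index and a dyadic interval occurs at most once. By \eqref{eq:energy}, the dyadic intervals of any one length contribute $O(\alpha^4s)$ in total, and there are at most $J$ lengths.

\emph{4. Counting resets.} Take a window of $4M$ steps. An index is reset only when its residual exceeds $\alpha-2\gamma\ge3\alpha/4$. By part 1, the run between two consecutive resets of an index has displacement at least $\alpha/2$. So \eqref{eq:runs} bounds the number of resets in the window by $M+O(J^2\alpha^2M)\le2M$.

\emph{5. Residuals stay small.} Suppose $T<\infty$. For $0\le q\le J$ put $\beta_q=\alpha+4\gamma q<2\alpha$. Let $T_q$ be the last state before $T$ in which all residuals are at most $\beta_q$, and let $s_q=T-T_q\ge1$. Then $T_0\le\dots\le T_J$. Every state strictly between $T_0$ and $T$ is followed by a reset, so $s_0\le4M$ by part 4.

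Fix $q<J$. For each state $s$ with $T_{q+1}<s<T$, let $i_s$ be the index reset next. For $s=T$, let $i_s$ have the largest residual. In both cases the residual of $i_s$ in state $s$ exceeds $\beta_{q+1}-2\gamma=\beta_q+2\gamma$. Take the longest run of $i_s$ that ends at $s$ and starts no earlier than $T_q$. It starts at $T_q$ or just after a reset of $i_s$, so its initial residual is at most $\beta_q$. Its displacement therefore exceeds $2\gamma$.

Among these $s_{q+1}$ runs, those with the same index are separated by resets. By \eqref{eq:runs}, $4\gamma^2s_{q+1}=O(J^2\alpha^4s_q)$. Thus $s_{q+1}=O(J^4\alpha^2)s_q\le s_q/2$. This gives $s_J\le4M2^{-J}<1$, a contradiction.

Hence $T=\infty$. By part 4, at least half of any $4M$ consecutive steps move $t$, which bounds the number of steps. The stopping rule gives the final bound on the residuals.
\end{proof}

\subsection{Implementing a step}\label{app:ds}

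\begin{lemma}\label{lem:ds}
After $M\poly(\tau,\log M)$ preprocessing time, each step of $\mathrm{follow}$ takes amortized time $\poly(\tau,\log M)$, including the maintenance of the estimates $\widetilde\rho_i$.
\end{lemma}

\begin{proof}
Assign each variable's term of $t\ell^\top x$ to one index $i$ with that variable in $V_i$. Build a balanced binary tree with leaves $1,\dots,M$ in order. A variable is \emph{interior} to a node if it occurs only in sets $V_i$ below that node. It is a \emph{boundary} variable if it occurs both below the node and elsewhere. Boundary variables belong to the first or last set below the node, so there are at most $2\tau$ of them.

Given $t$ and the boundary values, minimize the terms below a node over its interior variables. The minimizer is affine in these data and agrees with $x$ when the data come from the current state. The node stores:
\begin{itemize}
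\item the minimum, as a quadratic function of $t$ and the boundary values;
\item the affine map giving the boundary values of its children, or all of $V_i$ at a leaf;
\item the quadratic form that maps a change in $t$ and the boundary values to $\sum_i\|u_i\|^2_{\bar z_i}$, summed over its leaves, where $u_i$ is the induced change in $z_i$.
\end{itemize}
These are computed from the children by Gaussian elimination in $O(\tau)$ variables. A reset recomputes one path to the root, and a change of $t$ recomputes nothing. We copy each recomputed path, so all earlier states stay available. Any $z_i$ and $\rho_i$ can be computed by descending from the root.

Given two states $s\le M$ steps apart, we can list all $i$ that were reset in between or have displacement at least $\gamma'=\gamma/(2J)$. Descend both versions of the tree together, carrying the boundary values. Stop at a node if it is shared by the two versions and its quadratic form evaluates to less than $\gamma'^2$. At each depth, at most $s$ nodes are not shared. By \eqref{eq:energy}, the number of shared nodes at that depth where we do not stop is $O(\alpha^4s/\gamma'^2)=O(s)$. The listing thus costs $s\poly(\tau,\log M)$.

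Whenever a dyadic time interval of length at most $M$ ends, run this listing on it and set $\widetilde\rho_i=\rho_i$ for each listed $i$. Also recompute all estimates at the start and every $M$ steps, and keep them in a heap. The amortized cost is as claimed.

The time since $\widetilde\rho_i$ was last recomputed splits into at most $2J$ dyadic intervals, in none of which $i$ was listed. So $i$ was not reset in that time, and $|\widetilde\rho_i-\rho_i|\le2J\gamma'=\gamma$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

Start with anchors $A_ix^0$, with $\ell=-\sum_iA_i^\top\nabla F_i(A_ix^0)$, and with $t=1$. Then $x=x^0$ and all residuals vanish. Run $\mathrm{follow}$, with $\alpha/2$ in place of $\alpha$, down to $t_0=\alpha/(4R^2)$.

Let $\mathbf Q$ be the Hessian of the current quadratic. By (S1), $x\pm u\in\mathcal K$ whenever $\|u\|_{\mathbf Q}\le1/2$. Hence $\|u\|_2\le R\|u\|_{\mathbf Q}$ for all $u$, and dually $\|v\|_{\mathbf Q^{-1}}\le R\|v\|_2$. Now replace $\ell$ by $c$. This moves $x$ by at most $t_0R\|c-\ell\|_2\le\alpha/2$ in the $\mathbf Q$-norm, so all residuals are at most $\alpha$. Run $\mathrm{follow}$ up to $t_1=(2\nu+1)MR$ and return $x$, which lies in $\mathcal K$ by \eqref{eq:g}. Lemmas~\ref{lem:follow} and~\ref{lem:ds} give the running time.

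Let $x'\in\mathcal K$, and put $u_i=A_i(x'-x)$ and $r_i=\|u_i\|_{z_i}$. By (S3), $\langle\nabla F_i(z_i+u_i/2),u_i\rangle\le2\nu$. Then (S2) and \eqref{eq:g} give
\[
\langle g_i,u_i\rangle\le2\nu-\frac{r_i^2}{2+r_i}+\frac{r_i}{2}\le2\nu+1.
\]
By \eqref{eq:stat}, $t_1c^\top(x-x')=\sum_i\langle g_i,u_i\rangle\le(2\nu+1)M$. So $c^\top(x-x')\le1/R$.\qed

\section{Proof of Lemma~\ref{lem:solve1}}

Let $j$ range over the distinct frequencies, including $m_0=0$ if $\phi_0>0$. Call an interval \emph{active} if it is near some $m_j$. There are at most $3(k+1)$ active intervals.

\paragraph{Moments.} For $v=(v_0,\dots,v_{2r-1})$ let $B_0(v)=(v_{s+s'})_{0\le s,s'<r}$ and $B_1(v)=(v_{s+s'+1})_{0\le s,s'<r}$. The moments of a measure on $[-1,1]$ satisfy $B_0\pm B_1\succeq0$. The inequalities are strict for the uniform probability measure.

Conversely, suppose $B_0\pm B_1\succ0$. Let $B_0=CC^\top$ be the Cholesky factorization and put $\mathbf J=C^{-1}B_1C^{-\top}$, so that $\|\mathbf J\|<1$. The Gauss quadrature identity \cite{GW69} states that $v_s=v_0(\mathbf J^s)_{11}$ for $s<2r$. Hence $v$ is the moment vector of a measure on $(-1,1)$.

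We can compute such a measure approximately. Each rotation of Jacobi's eigenvalue method, applied to the largest off-diagonal entry, multiplies the squared off-diagonal Frobenius norm by at most $1-2/r^2$. So in time $\poly(r)\log(1/\eta)$ we find an orthogonal $U$ such that $U^\top\mathbf JU$ is within $\eta$, in operator norm, of its diagonal part. The diagonal entries $z_a$ lie in $(-1,1)$. The measure with weights $v_0U_{1a}^2$ at the points $z_a$ has mass $v_0$, and its moments are within $2rv_0\eta$ of $v$.

\paragraph{The program.} Use variables $v_b\in\R^{2r}$ for each active $b$, and $w_j\in\R$ for each $j$. Identify $P_{m_j,b}$ with its coefficient vector, and put $u_j(v)=\sum_{b\text{ near }m_j}\langle P_{m_j,b},v_b\rangle$. We maximize
\begin{equation}\label{eq:prog}
\sum_j\phi_jw_j-N\Big(\sum_bv_{b,0}-1\Big)
\end{equation}
subject to
\[
B_0(v_b)\pm B_1(v_b)\succ0,\qquad v_{b,0}<2,\qquad\log\zeta-2<w_j<\log(u_j(v)+7\zeta).
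\]
For each $b$ and each $j$, respectively, we use the barriers
\begin{gather*}
-\log\det(B_0+B_1)-\log\det(B_0-B_1)-\log(2-v_{b,0}),\\
-\log\big(\log(u_j+7\zeta)-w_j\big)-\log(u_j+7\zeta)-\log(w_j-\log\zeta+2).
\end{gather*}
As functions of $v_b$ and of $(u_j,w_j)$, they are self-concordant with parameters $2r+1$ and $3$ \cite[\S4.3]{Nes04}. Their domains contain no line.

Order the constraints by $b$, placing constraint $j$ with the interval that contains $m_j$. For a constraint placed at $b$, let its variable set consist of the active vectors among $v_{b-1},v_b,v_{b+1}$, together with $w_j$ if it is constraint $j$. Each variable then occurs in consecutive sets. We have $M=O(k)$ and $\tau,\nu=O(\log n)$.

At a feasible point each $v_b$ is the moment vector of a measure of mass less than $2$. So $|v_{b,s}|\le2$ and $-6\zeta\le u_j\le6(1+\zeta)$, and the feasible set has diameter $n^{O(1)}$. As a starting point take uniform moments for every $v_b$, and $w_j=\log\zeta-1$. The entries of $B_0\pm B_1$ are then fractions with numerators and denominators of size $O(r)$. By Cramer's rule the initial gradient has norm at most $\exp(\log^{O(1)}n)$. Lemma~\ref{lem:path} therefore solves \eqref{eq:prog} within an additive $1$ in time $\ot(k)$.

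\paragraph{Value of the solution.} Let $v_b$ be the local moments of the restriction of $\mu^*$ to $I_b$, and let $w_j=\log\kappa_{m_j}(\mu^*)\ge-\log N\ge\log\zeta$. Lemma~\ref{lem:poly} gives $u_j(v)\ge\kappa_{m_j}(\mu^*)-\zeta$. This point satisfies the constraints weakly, so it lies in the closure of the feasible set. Its value is at least $\Psi^*$. The computed point $(v,w)$ thus has value at least $\Psi^*-1$.

Convert each computed $v_b$ to a measure on $I_b$ as above, with $\eta=n^{-O(1)}$ small enough. The sum $\mu$ of these measures has mass $\sum_bv_{b,0}$ and satisfies $\kappa_{m_j}(\mu)\ge u_j(v)-7\zeta$. Add weight $14\zeta$ at each $m_j$. Now $\kappa_{m_j}(\mu)\ge e^{w_j}$, so $\Psi(\mu)\ge\Psi^*-1-14\zeta N^2=\Psi^*-O(1)$. Normalize $\mu$.\qed

\section{Proof of Lemma~\ref{lem:solved}}

\subsection{Coarsening the program}

Put $h=\theta/(9W^3)$. Partition $\{0\}\cup[1,\infty)$ into $\{0\}$ and the intervals $[(1+h)^s,(1+h)^{s+1})$, $s\in\Z_{\ge0}$. A \emph{bin} is a product of $d$ parts. Let $\bar y_i$ be the mean of all the $y_{i'}$ that lie in the same bin as $y_i$. Let $\bar\Psi$ be $\Psi$ with each $y_i$ replaced by $\bar y_i$. Then $\sum_i\|\bar y_i\|_1=n$, and $|y_{il}-\bar y_{il}|<h\bar y_{il}$ unless both are zero.

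A part containing two integers lies above $1/h\ge9W^2$, so Lemma~\ref{lem:poly} applies to every $\bar y_i$. Define the grid
\[
\mathcal G=\{(1+h)^s/N:s=0,1,\dots,\lceil\log_{1+h}(nN)\rceil\}^d.
\]
Both $|\mathcal G|$ and the number of nonempty bins are $\ot(\theta^{-d})$. The means are computed in time $\ot(k)$.

\begin{lemma}\label{lem:coarse}
(a) Every finite measure $\mu$ satisfies $\Psi(\mu)\ge\bar\Psi(\mu)-h^2n$.
(b) Some probability measure $\mu_{\mathcal G}$ on $\mathcal G$ satisfies $\bar\Psi(\mu_{\mathcal G})\ge\Psi^*-O(\theta^2n)$.
\end{lemma}

\begin{proof}
Fix a nonzero bin with mean $\bar y$, and a measure $\mu$ with $\kappa_{\bar y}(\mu)>0$. If this quantity vanishes for some bin, (a) is trivial. Let $\E$ refer to the probability measure proportional to $\kappa_{\bar y}\,d\mu$. For $i$ in the bin put $u_i=y_i-\bar y$ and $\xi_i(\lambda)=\sum_{l:\bar y_l>0}u_{il}\log(\lambda_l/\bar y_l)$. The $\xi_i$ sum to zero over the bin. From the definition of $\kappa$,
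\begin{equation}\label{eq:mgf}
\E\,e^{s\xi_i}=e^{\KL(\bar y+su_i\|\bar y)}\,\frac{\kappa_{\bar y+su_i}(\mu)}{\kappa_{\bar y}(\mu)}\qquad(|s|\le1/h).
\end{equation}
By \eqref{eq:KL}, $\KL(\bar y+su_i\|\bar y)\le s^2\sigma^2$, where $\sigma^2=h^2\|\bar y\|_1\ge h^2$. The values of $\sigma^2$, summed over all indices $i$ in all nonzero bins, total $h^2n$.

(a) Take $s=1$ in \eqref{eq:mgf}. Jensen's inequality gives $\log\kappa_{y_i}(\mu)\ge\log\kappa_{\bar y}(\mu)+\E\xi_i-\sigma^2$. Sum over $i$.

(b) We first show that $\max\bar\Psi\ge\Psi^*-O(\theta^2n)$. Let $\mu$ be $(1-1/N)\mu^*$ plus weight $N^{-2}$ at each of $\bar y_1,\dots,\bar y_N$. This is a probability measure with $\Psi(\mu)\ge\Psi^*-2$ and $\kappa_{\bar y}(\mu)\ge N^{-2}$. Put $Q=\log(2eN^2)$. Taking $s=\pm1/\sigma$ in \eqref{eq:mgf} gives $\E e^{|\xi_i|/\sigma}\le e^Q$. Hence $\Pr(|\xi_i|>\sigma(Q+x))\le e^{-x}$ for $x\ge0$.

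If $\sigma Q\le1/2$, this tail bound gives $\E[\xi_i^2e^{|\xi_i|}]=O(\sigma^2Q^2)$. Then \eqref{eq:mgf} with $s=1$ yields
\[
\log\frac{\kappa_{y_i}(\mu)}{\kappa_{\bar y}(\mu)}\le\E e^{\xi_i}-1\le\E\xi_i+O(\sigma^2Q^2).
\]
If $\sigma Q>1/2$, the left side is at most $2\log N\le Q\le4\sigma^2Q^3$. Which case holds depends only on the bin, so the terms $\E\xi_i$ cancel. Summing gives $\bar\Psi(\mu)\ge\Psi^*-2-O(h^2nQ^3)=\Psi^*-O(\theta^2n)$.

It remains to move to the grid. As in Section~\ref{sec:convex}, $\bar\Psi$ is maximized by a probability measure $\bar\mu$ on $[0,n]^d$. Let $\E_i$ refer to the probability measure proportional to $\kappa_{\bar y_i}\,d\bar\mu$. Differentiating $\bar\Psi$ under the dilation $\lambda\mapsto s\lambda$ at $s=1$ shows that $\sum_i\E_i\|\lambda\|_1=n$.

Round $\lambda\sim\bar\mu$ to a random $\Lambda\in\mathcal G$ as follows. A coordinate below $1/N$ goes to $1/N$. Any other coordinate goes to one of its two neighboring grid values, in such a way that the mean of its logarithm is preserved. Its mean then grows by a factor of at most $1+h^2$. By Jensen's inequality,
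\[
\E[\kappa_y(\Lambda)\mid\lambda]\ge\kappa_y(\lambda)\exp(-h^2\|\lambda\|_1-d/N)\qquad\text{for all }y\in\R^d_{\ge0}.
\]
Let $\mu_{\mathcal G}$ be the law of $\Lambda$. Applying Jensen's inequality under each $\E_i$ gives $\bar\Psi(\mu_{\mathcal G})\ge\bar\Psi(\bar\mu)-h^2n-d$.
\end{proof}

\subsection{The EM iteration}

For $i\le S$ and $a\in\mathcal G$ in box $b$, let $K_{ia}=P_{\bar y_i,b}(a)+\zeta$ if $a$ is near $\bar y_i$, and $K_{ia}=\zeta$ otherwise. Then
\[
0<\kappa_{\bar y_i}(a)\le K_{ia}\le\kappa_{\bar y_i}(a)+2\zeta.
\]
Rows from one bin coincide and are stored once. To compute $Kw$, we accumulate the moments of $w$ in each box and pair them with the polynomials. To multiply by $K^\top$, we add up the weighted polynomials in each box and evaluate the sum. Both products take time $\ot(\theta^{-d})$.

Let $q_a=\kappa_0(a)=e^{-\|a\|_1}$, and for $w\in\R_{\ge0}^{\mathcal G}$ define
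\[
\Gamma(w)=\sum_{i\le S}\log(Kw)_i+\phi_0\log\langle q,w\rangle-\|w\|_1-N\log N+N.
\]
This is $\bar\Psi(w/N)$ with $K$ in place of the kernel. So $w^*=N\mu_{\mathcal G}$ has $\Gamma(w^*)\ge\bar\Psi(\mu_{\mathcal G})$.

The usual error bound for EM is proportional to $N$, which can be of order $n^2$. We avoid this by treating the unseen elements inside the maximization step. Put $R^0_a=1/|\mathcal G|$. In round $t\ge1$:
\begin{enumerate}
\item Find $s\in[0,1/\max_aq_a)$ such that $w_a=R_a^{t-1}/(1-sq_a)$ satisfies $\phi_0\le s\langle q,w\rangle\le\phi_0+1$.
\item Put $R^t_a=1/|\mathcal G|+w_a\sum_{i\le S}K_{ia}/(Kw)_i$.
\end{enumerate}
We always have $\|R^t\|_1\le S+1$. Hence $\|w\|_1=\|R^{t-1}\|_1+s\langle q,w\rangle\le N+2$.

As a function of $s$, the quantity $s\langle q,w\rangle$ increases from $0$ to $\infty$ on an interval of length at most $e^d$. While it is at most $\phi_0+1$, its derivative is $\sum_aq_aw_a^2/R_a^{t-1}\le|\mathcal G|(N+2)^2$. So $O(\log n)$ bisection steps find $s$, and a round costs $\ot(\theta^{-d})$.

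To measure progress, let $X^*_{ia}=w_a^*K_{ia}/(Kw^*)_i$ and $R_a^*=\sum_iX_{ia}^*$. Then $\sum_aX^*_{ia}=1$ and $\sum_aR_a^*=S$. For each $a$ with $w_a^*>0$, Jensen's inequality and $\log x\le x-1$ give
\[
\sum_iX_{ia}^*\log\frac{(Kw^*)_i}{(Kw)_i}\le R_a^*\log\frac{w_a^*R_a^t}{R_a^*w_a}\le R_a^*\log\frac{R_a^t}{R_a^{t-1}}+w_a^*(1-sq_a)-R_a^*.
\]
Since $\phi_0\le s\langle q,w\rangle$, we also have $\phi_0\log(\langle q,w^*\rangle/\langle q,w\rangle)\le s\langle q,w^*\rangle-\phi_0$. Adding these bounds and using $\|w\|_1\le S+\phi_0+2$,
\[
\Gamma(w^*)-\Gamma(w)\le2+\sum_aR_a^*\log\frac{R_a^t}{R_a^{t-1}}.
\]
Over all rounds, the last sum telescopes to at most $S\log(|\mathcal G|(S+1))$. Run $\lceil\theta^{-2}\log(|\mathcal G|(S+1))\rceil$ rounds and keep the $w$ with the largest $\Gamma$. It satisfies $\Gamma(w)\ge\Gamma(w^*)-2-\theta^2n$. The total time is $\ot(k+\theta^{-(d+2)})$.

Finally, $w/N$ has mass at most $2$. Let $\mu$ be $w/N$ plus weight $4\zeta$ at each distinct nonzero $\bar y_i$. Then $\kappa_{\bar y_i}(\mu)\ge(Kw)_i/N$ for $i\le S$, so $\bar\Psi(\mu)\ge\Gamma(w)-4\zeta N^2$. By Lemma~\ref{lem:coarse}, $\Psi(\mu)\ge\Psi^*-O(\theta^2n)$. Normalizing $\mu$ completes the proof.\qed

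\end{document}
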